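# A Short Proof of the Discrete Key-Value Bottleneck Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that pass their input through finitely many keys admit a generalization bound under input distribution shifts in which the complexity of the learned values plays no role. Träuble et al. (2023) proved this by splitting the generalization error into two parts, bounded by a multinomial concentration inequality and by one Rademacher bound per cell of a partition. We show that the split is unnecessary. The training loss and the shift term together form the sample mean of one *corrected loss*, whose expectation is exactly the shifted risk. The theorem then follows from one symmetrization and bounded-differences argument, which serves models with and without the bottleneck alike. The proof is self-contained and uses neither multinomial concentration nor a union bound over cells. It also gives the theorem's constant the optimal order in the number of cells.

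## 1. Introduction

A discrete key-value bottleneck encodes an input, snaps the encoding to frozen keys, and predicts from learnable values attached to those keys. The main theorem of Träuble et al. (2023) bounds the risk of such a model under an input shift and compares it with that of an arbitrary model. Both bounds contain the training loss, a shift term, and a term of order $n^{-1/2}$. Only the arbitrary model pays for the complexity of its hypothesis class.

The theorem is stated in terms of *cells*, each consisting of the examples with a given key and label. The original proof works cell by cell as well. It first controls how far the cell frequencies are from the cell probabilities, and then controls the error inside every cell. Each task relies on a lemma from another paper.

We take a different route: *correct the loss, concentrate, and split over cells*. The shift term depends on the cell frequencies, but it is linear in them and can therefore be absorbed into the loss. What remains is an ordinary difference between an expectation and a sample mean. We sum over cells only after the concentration step, when this costs no probability.

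**Contributions:** We prove the full theorem by an argument in which the frequencies and the within-cell errors are never estimated separately. The only concentration tool is McDiarmid's inequality, whose short proof we include. For $m$ cells and a loss bounded by $M$, we obtain the constant $c=M\sqrt{2m+21}$, and we show that the order $M\sqrt m$ is necessary.

## 2. Correct the Loss, Concentrate, Split over Cells

We write the bottleneck model as
$$
f_\theta=d\circ v\circ\kappa, \tag{1}
$$
where $\kappa$ is the frozen encoder followed by key selection, $v$ fetches the values, and $d$ decodes them. With several codebooks, a key means the tuple of selected codes. The maps $v$ and $d$ may depend on the training data in any way. We use only that inputs with the same key receive the same prediction.

The proof rests on one device. To *resample* an example is to replace it by a fresh draw from its own cell. This preserves the data distribution, and both the shift term and the complexity term of the theorem are averages over resampled examples.

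**Step 1: Correcting the Loss.** We add to the loss of each example the average effect of the shift on its cell. The corrected loss is an ordinary loss plus a function that is constant on cells. For a bottleneck model, the entire corrected loss is constant on cells.

**Step 2: Concentration.** We subtract twice the Rademacher average of the resampled data from the largest deviation of the corrected losses. The result has nonpositive mean and depends little on any one example, so it is rarely large.

**Step 3: Splitting over Cells.** A supremum of a sum is at most the sum of the suprema. This turns the Rademacher average into the complexity term of the theorem.

## 3. Theoretical Analysis

We begin with the notation. Let $S=((x_i,y_i))_{i=1}^n$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and let the loss $\ell$ take values in $[0,M]$. A shift is an arbitrary map $(x,\epsilon)\mapsto g_\epsilon(x)\in\mathcal X$, with $\epsilon$ random and independent of the data.

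The key set $\mathcal K=\kappa(\mathcal X)$ partitions $\mathcal X$ into the regions $\mathcal C_k$ of inputs that select the $k$-th key. The cells are the $m=|\mathcal Y||\mathcal K|$ sets $\mathcal C_k\times\{y\}$, and
$$
\mathcal I_k^y=\{i\in[n]:x_i\in\mathcal C_k,\ y_i=y\}.
$$
Let $\mathcal F_{\rm KV}$ be the class of all predictors that are constant on each $\mathcal C_k$. By (1), it contains the trained bottleneck model $f_\theta^S$. The comparison model $\hat f^S$ is learned from $S$ within an arbitrary class $\hat{\mathcal F}$.

As in the original proof, $\mathcal Y$ and $\mathcal K$ are finite, $\kappa$ and $\hat{\mathcal F}$ are fixed before $S$ is drawn, and all functions and suprema that occur are taken to be measurable.

The shift term is
$$
\mathcal B_{g_\epsilon}(f)=\frac1n\sum_{y,k}|\mathcal I_k^y|\;\mathbb E_{x\sim\mathcal D_{x|y},\,\epsilon}\big[\ell(f(g_\epsilon(x)),y)-\ell(f(x),y)\,\big|\,x\in\mathcal C_k\big].
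$$
For a class $\mathcal H$ of functions on $\mathcal X\times\mathcal Y$, the complexity on a cell is
$$
\mathcal R_{y,k}(\mathcal H)=\mathbb E_{\bar z,\xi}\Big[\sup_{h\in\mathcal H}\sum_{i=1}^{|\mathcal I_k^y|}\xi_i\,h(\bar z_i)\Big].
$$
Here the $\xi_i$ are independent uniform signs, the $\bar z_i$ are independent draws from $\mathcal D$ conditioned on $\mathcal C_k\times\{y\}$, and the observed count $|\mathcal I_k^y|$ is held fixed. This quantity is nonnegative, since the sum has mean zero for each $h$. Cells without sample points contribute zero throughout. We write $\ell\circ\hat{\mathcal F}$ for the class of functions $(x,y)\mapsto\ell(f(x),y)$ with $f\in\hat{\mathcal F}$.

We can now state the theorem, with an explicit constant. Appendix A contains the proof.

**Theorem 3.1** (Träuble et al., 2023). *Let $c=M\sqrt{2m+21}$. For every $\delta>0$, with probability at least $1-\delta$, both $f\in\{f_\theta^S,\hat f^S\}$ satisfy*
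$$
\mathbb E_{(x,y),\epsilon}[\ell(f(g_\epsilon(x)),y)]\le\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+c\sqrt{\frac{2\ln(2e/\delta)}{n}}+\mathcal B_{g_\epsilon}(f)+\mathbf 1\{f=\hat f^S\}\,\mathcal G_{\hat f^S},
$$
*where*
$$
\mathcal G_{\hat f^S}=\frac2n\sum_{y,k}\mathcal R_{y,k}(\ell\circ\hat{\mathcal F})+c\sqrt{\frac{\ln(2e/\delta)}{2n}}.
$$
*If the shift almost surely preserves keys, meaning that $x\in\mathcal C_k$ implies $g_\epsilon(x)\in\mathcal C_k$, then also $\mathcal B_{g_\epsilon}(f_\theta^S)=0$.*

The original statement asserts the existence of a constant independent of $n,f,\hat{\mathcal F},\delta,\epsilon$ and $S$. The constant above has this property.

**Implications of the Proof:** The argument passes through a sharper inequality. For $\delta\in(0,1)$, with probability at least $1-\delta$, *all* shifts and *all* $f\in\mathcal F_{\rm KV}\cup\hat{\mathcal F}$ satisfy
$$
\begin{aligned}
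\mathbb E_{(x,y),\epsilon}[\ell(f(g_\epsilon(x)),y)]\le{}&\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+\mathcal B_{g_\epsilon}(f)+\mathbf 1\{f\notin\mathcal F_{\rm KV}\}\,\frac2n\sum_{y,k}\mathcal R_{y,k}(\ell\circ\hat{\mathcal F})\\
&+\frac{2M}{n}\sum_{y,k}\sqrt{|\mathcal I_k^y|}+9M\sqrt{\frac{\ln(2/\delta)}{2n}}.
\end{aligned}\tag{2}
$$
Thus the second summand of $\mathcal G_{\hat f^S}$ can be dropped, the shift may be chosen after seeing the sample, and only occupied cells are paid for.

## 4. Related Work

Bounding a generalization error through a fixed partition is the method of algorithmic robustness (Xu & Mannor, 2012), where cell frequencies are controlled by the Bretagnolle–Huber–Carol inequality. Kawaguchi et al. (2022) sharpened this with weighted multinomial inequalities, and Liu et al. (2021) gave related bounds for discretized representations. The only earlier proof of Theorem 3.1 that we know, that of Träuble et al. (2023), belongs to this line. It applies Lemma 1 of Kawaguchi et al. (2022) to the frequencies, applies a Rademacher bound (Lemma 4 of Pham et al., 2021) within each cell, takes a union bound over the cells, and absorbs the resulting logarithms into $c$. Substituting another multinomial inequality would leave this structure intact. Of these ingredients we keep only the argument behind the Rademacher bound, which we give in full and run on the whole sample.

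That argument is classical. It combines symmetrization (Giné & Zinn, 1984) with bounded differences (McDiarmid, 1989), as in Koltchinskii (2001) and Bartlett & Mendelson (2002). Concentrating a deviation and its random penalty together is familiar from Bartlett, Boucheron & Lugosi (2002). Cohen, Kontorovich & Wolfer (2020) used Rademacher averages to bound the error of empirical frequencies by a sum of square roots of counts, with a calculation they trace to Scott & Nowak (2006) and to Blanchard. We use the same calculation in Step 3, and for bottleneck models (2) also follows from their Theorem 2.1. Modifying a loss so that its mean is the risk of interest is known from learning with noisy labels (Natarajan et al., 2013). Our contribution is to recognize the shift term as such a modification, and to use resampling within cells so that a single argument yields the whole theorem.

## 5. Limitations and Extensions

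**Frozen Keys.** Like the original proof, ours needs a partition that does not depend on $S$. It covers keys initialized on independent data, but not keys fitted to the training sample.

**Size of the Constant.** Tracking the original proof gives $c=M\sqrt{m\max(1,\ln m)}$. Our constant is smaller for $m\ge21$ and larger for smaller $m$. We have not optimized the numerical factors. Appendix B shows that the order $M\sqrt m$ cannot be improved.

**Large Codebooks.** The proof of (2) applies unchanged to countably many cells. If $m_S$ cells are occupied, its square-root sum contributes at most $2M\sqrt{m_S/n}$. The bound is still vacuous when every example has a cell to itself, which can happen with many codebooks.

## 6. Conclusion

The generalization theorem for discrete key-value bottlenecks is a uniform deviation bound for a corrected loss. Proving it in this form removes the error decomposition, the multinomial inequality and the union bound over cells. The bottleneck is the special case in which the corrected loss is constant on every cell.

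## References

Bartlett, P. L., Boucheron, S., and Lugosi, G. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

Cohen, D., Kontorovich, A., and Wolfer, G. Learning discrete distributions with infinite support. *NeurIPS*, 2020. arXiv:2004.12680.

Giné, E. and Zinn, J. Some limit theorems for empirical processes. *Annals of Probability*, 12:929–989, 1984.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

Kawaguchi, K., Deng, Z., Luh, K., and Huang, J. Robustness implies generalization via data-dependent generalization bounds. *ICML*, 2022. arXiv:2206.13497.

Koltchinskii, V. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914, 2001.

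Liu, D., Lamb, A., Kawaguchi, K., Goyal, A., Sun, C., Mozer, M. C., and Bengio, Y. Discrete-valued neural communication. *NeurIPS*, 2021. arXiv:2107.02367.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, pp. 148–188, 1989.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. Learning with noisy labels. *NeurIPS*, 2013.

Pham, H., Dai, Z., Ghiasi, G., Kawaguchi, K., et al. Combined scaling for zero-shot transfer learning. arXiv:2111.10050, 2021.

Scott, C. D. and Nowak, R. D. Learning minimum volume sets. *JMLR*, 7:665–704, 2006.

Träuble, F., Goyal, A., Rahaman, N., Mozer, M., Kawaguchi, K., Bengio, Y., and Schölkopf, B. Discrete key-value bottleneck. *ICML*, 2023. arXiv:2207.11240.

Xu, H. and Mannor, S. Robustness and generalization. *Machine Learning*, 86:391–423, 2012.

## A. Proof of Theorem 3.1

*Proof.* We may assume $\delta<1$ and remove the cells of probability zero from the sample space. For $z=(x,y)$, write $L_f(z)=\ell(f(x),y)$, and let $\bar z=(\bar x,\bar y)$ be a fresh draw from $\mathcal D$ conditioned on the cell of $z$. If $z\sim\mathcal D$, then $\bar z\sim\mathcal D$. Resampling the points $z_i=(x_i,y_i)$ independently therefore gives a sample $(\bar z_i)_{i=1}^n$ with the same law as $S$. The signs $\xi_i$ and the noise $\epsilon$ are independent of all these points.

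**Step 1: Correcting the Loss.** For any predictor $f$ and any shift, define
$$
u_f(z)=L_f(z)+\mathbb E\big[\ell(f(g_\epsilon(\bar x)),\bar y)-L_f(\bar z)\,\big|\,z\big].
$$
The two $L_f$ terms have the same mean. On each cell, the conditional expectation equals the one in the definition of $\mathcal B_{g_\epsilon}(f)$. Hence
$$
\mathbb E_z[u_f(z)]=\mathbb E_{(x,y),\epsilon}[\ell(f(g_\epsilon(x)),y)],\qquad
\frac1n\sum_{i}u_f(z_i)=\frac1n\sum_iL_f(z_i)+\mathcal B_{g_\epsilon}(f). \tag{3}
$$

Let $\mathcal W$ be the class of $[-M,M]$-valued functions that are constant on each cell. If $f\in\hat{\mathcal F}$, then $u_f\in\ell\circ\hat{\mathcal F}+\mathcal W$. If $f\in\mathcal F_{\rm KV}$, then $L_f(\bar z)=L_f(z)$, so these two terms cancel and $u_f\in\mathcal W$. It thus suffices to study
$$
\mathcal U=\{h+w:h\in\mathcal H,\ w\in\mathcal W\},\qquad\text{where }\mathcal H=\ell\circ\hat{\mathcal F}\ \text{ or }\ \mathcal H=\{0\}.
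$$
In either case $\mathcal U$ depends on neither $S$ nor the shift, and its members take values in $[-M,2M]$.

**Step 2: Concentration.** Put
$$
\Phi(S)=\sup_{u\in\mathcal U}\sum_i\big(\mathbb E_z[u(z)]-u(z_i)\big),\qquad
\rho(S)=\mathbb E\Big[\sup_{u\in\mathcal U}\sum_i\xi_i\,u(\bar z_i)\,\Big|\,S\Big].
$$
With $(z_i')_{i=1}^n$ an independent copy of $S$,
$$
\mathbb E\Phi\le\mathbb E\sup_u\sum_i\big(u(z_i')-u(z_i)\big)=\mathbb E\sup_u\sum_i\xi_i\big(u(z_i')-u(z_i)\big)\le2\,\mathbb E\sup_u\sum_i\xi_i\,u(z_i)=2\,\mathbb E\rho.
$$
These four relations use, in order, Jensen's inequality, the symmetry between $z_i$ and $z_i'$, subadditivity of the supremum, and the fact that resampling preserves the law of $S$.

Changing one point $z_i$ changes one summand in $\Phi$, by at most $3M$ for every $u$. In $\rho$ it changes only the law of $\bar z_i$. Keeping the signs and the other resampled points fixed, again one summand changes by at most $3M$. So $\Phi-2\rho$ has nonpositive mean and changes by at most $9M$. By McDiarmid's inequality (Lemma C.1), with probability at least $1-\delta/2$,
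$$
\Phi(S)\le2\rho(S)+9M\sqrt{\tfrac n2\ln(2/\delta)}. \tag{4}
$$

**Step 3: Splitting over Cells.** Given $S$, the points $\bar z_i$ with $i\in\mathcal I_k^y$ are independent draws from one cell, on which each $w\in\mathcal W$ is constant. Taking the supremum separately in each cell gives
$$
\rho(S)\le\sum_{y,k}\mathbb E\Big[\sup_{h\in\mathcal H}\sum_{i\in\mathcal I_k^y}\xi_i\,h(\bar z_i)+M\Big|\sum_{i\in\mathcal I_k^y}\xi_i\Big|\ \Big|\ S\Big]
\le\sum_{y,k}\Big(\mathcal R_{y,k}(\mathcal H)+M\sqrt{|\mathcal I_k^y|}\Big), \tag{5}
$$
because a sum of $N$ independent signs has second moment $N$.

With probability at least $1-\delta$, (4) holds for both choices of $\mathcal H$. Since $\mathcal R_{y,k}(\{0\})=0$, combining (3), (4) and (5) gives (2). This holds for all $f\in\mathcal F_{\rm KV}\cup\hat{\mathcal F}$ at once, and so for the two learned models.

It remains to compare (2) with the theorem. For $f\in\{f_\theta^S,\hat f^S\}$, the complexity term in (2) is at most $\mathbf 1\{f=\hat f^S\}\,\mathcal G_{\hat f^S}$. The Cauchy–Schwarz inequality gives $\sum_{y,k}\sqrt{|\mathcal I_k^y|}\le\sqrt{mn}$. Applying it once more, the second line of (2) is at most
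$$
\frac{M}{\sqrt n}\Big(2\sqrt m+\tfrac9{\sqrt2}\sqrt{\ln(2/\delta)}\Big)\le\frac M{\sqrt n}\sqrt{4m+\tfrac{81}2}\,\sqrt{1+\ln(2/\delta)}\le c\sqrt{\frac{2\ln(2e/\delta)}n}.
$$

Finally, if the shift almost surely preserves keys, then $f_\theta^S(g_\epsilon(x))=f_\theta^S(x)$ almost surely by (1), so $\mathcal B_{g_\epsilon}(f_\theta^S)=0$. ∎

## B. Why Must the Constant Grow with the Number of Keys?

The usual memorization example shows this. Take $\mathcal Y=\{0\}$, $m=2n$ equally likely keys, no shift, and $\ell(a,y)=M\,\mathbf 1\{a\ne y\}$. Let $f_\theta^S$ output $0$ on the keys seen in $S$ and $1$ on all others. Let $\hat f^S$ be the constant $2$, so that it differs from $f_\theta^S$.

For every sample, the training loss and the shift term of $f_\theta^S$ vanish. At least half of the keys are unseen, so its risk is at least $M/2$. The theorem with $\delta=1/2$ therefore requires $M/2\le2c\sqrt{\ln(4e)/m}$, which forces $c\ge M\sqrt m/7$.

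## C. Bounded Differences

For completeness we recall the standard proof of the concentration inequality used above.

**Lemma C.1** (McDiarmid, 1989). *Let $\Psi$ be a measurable function of independent variables $z_1,\dots,z_n$ that changes by at most $b>0$ when any one argument is changed. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$
\Psi\le\mathbb E\Psi+b\sqrt{\tfrac n2\ln(1/\eta)}.
$$

*Proof.* Write $\Psi-\mathbb E\Psi=\sum_i\Delta_i$, where $\Delta_i=\mathbb E[\Psi\mid z_1,\dots,z_i]-\mathbb E[\Psi\mid z_1,\dots,z_{i-1}]$. Given $z_1,\dots,z_{i-1}$, the variable $\Delta_i$ has mean zero and, by independence, lies in an interval of length $b$.

Its conditional log-moment generating function $\psi$ satisfies $\psi(0)=\psi'(0)=0$. Also $\psi''(\lambda)\le b^2/4$, since $\psi''(\lambda)$ is the variance of a tilted distribution on the same interval. Hence $\psi(\lambda)\le\lambda^2b^2/8$ (Hoeffding, 1963).

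Conditioning successively gives $\mathbb E e^{\lambda(\Psi-\mathbb E\Psi)}\le e^{n\lambda^2b^2/8}$. For $s>0$, Markov's inequality with $\lambda=4s/(nb^2)$ yields $\Pr(\Psi-\mathbb E\Psi>s)\le e^{-2s^2/(nb^2)}$. Choose $s$ so that the right-hand side equals $\eta$. ∎
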